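# How Many Times Should a Sampled Posterior p-Value Use the Data? Minimax Calibration over All Discrepancy Functions in Regular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The sampled posterior p-value checks a model by drawing one parameter value and simulating replicates from it. It is cheap, and it accepts any discrepancy function of data and parameter. We ask which distribution the draw should come from if the false rejection rate at the true parameter is to be controlled for all discrepancy functions.

**Methodology/Principal Findings:** We study regular models with $k$ parameters as the sample size tends to infinity. If the draw comes from the posterior with *squared* likelihood, the false rejection rate at level $\alpha$ is asymptotically at most $2^k\alpha$, whatever the discrepancy. No rule for choosing a single parameter value has a smaller factor, in the local minimax sense, and the ordinary posterior has no finite factor. A finite-sample bound holds in exponential families. If $k$ then also tends to infinity, the likelihood power $(1+\sqrt5)/2$ is minimax at all levels up to a vanishing additive error. The powers between this value and 2 attain the optimal error exponents.

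**Conclusions/Significance:** In regular models, simulating from one parameter value has an exact worst-case price, a factor of two per parameter. It is achieved by entering the data twice in the posterior.

## Introduction

An internal goodness-of-fit (GOF) check compares a discrepancy computed on the data with its values on replicates from the fitted model. Building on Johnson [1,2], Gosselin [3] recommended generating all replicates from one posterior draw. He named the result the sampled posterior p-value, and argued for it on two grounds: it costs almost nothing, and it does not restrict the discrepancy function. He also suggested that double use of the data can be harmless if it is done in the right way.

The posterior is only one possible source for the draw. The maximum likelihood (ML) estimator and Durbin's half-sample estimator [4], both discussed in [3], are two others. So is the posterior with its likelihood raised to a power $\beta$, which counts every observation $\beta$ times. If the analyst is free to use any discrepancy, which source is safest?

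We answer this question over all deterministic or randomized rules, for regular models with $k$ parameters and large samples. Our main results are as follows:

(i) the power $\beta=2$ inflates the level by a factor of at most $2^k$, and no rule has a smaller factor (Theorem 1);

(ii) in exponential families with proper log-concave priors, a factor of at most $2^k+o(1)$ applies to all levels at once, however small (Theorem 2);

(iii) when $k\to\infty$ after the sample size, the minimax false rejection rate falls from 1 to 0 at level $e^{-ka_*}$, where $a_*\approx0.290$. The golden ratio is the only fixed power that attains this threshold. At smaller levels the best power rises from the golden ratio to 2 (Theorem 3).

## Materials and Methods

### Review of published results

The known guarantees are of three kinds.

The first kind averages over the prior. If the true parameter is drawn from the prior used in the analysis, the sampled posterior p-value is exactly uniform [2,3]; see [5] for recent developments. Under the same condition, the posterior predictive p-value falls below $\alpha$ with probability at most $2\alpha$ [6], also with finitely many replicates [7]. These statements do not concern a given true parameter.

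The second kind restricts the discrepancy, for instance to a chi-square statistic [1] or to asymptotically normal statistics [8]. Gosselin [3] sketched an extension to general discrepancies at a fixed parameter, but reported an exception for the variance of Bernoulli data with success probability $1/2$. Theorem 1 shows that no such extension holds uniformly over discrepancies.

The third kind covers every statistic at the true parameter, but changes the simulation. One can maximize the p-value over the parameter [9,10]. One can also resample *conditionally* on a randomly perturbed estimator, as in Barber and Janson [11], or on many posterior draws, as in Bhaduri et al. [12]. These two papers are the closest to ours, and the idea of adding noise to an estimator to obtain validity for all statistics appears in [11]. Their methods generally need a Markov chain on the data space.

We know of no earlier solution to the minimax problem for replicates drawn directly from the likelihood at one parameter value.

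### Mathematical setting

The data $X$, of size $n$, have density $f(x|\theta)$, continuous in $\theta\in\Theta$, with $\Theta\subset\mathbb R^k$ open. A *rule* $Q$ specifies, for each $n$, the conditional distribution of a draw $\tilde\theta\in\Theta$ given $X$. A *discrepancy* is any measurable real function $d(x,\theta)$, and may depend on $n$. As in [3], the p-value is

$$p=P[d(X',\tilde\theta)>d(X,\tilde\theta)\mid X,\tilde\theta]+\varepsilon\,P[d(X',\tilde\theta)=d(X,\tilde\theta)\mid X,\tilde\theta],$$

where $X'\sim f(\cdot|\tilde\theta)$ and $\varepsilon$ is an independent uniform variable.

For $\beta>0$, the rule $Q_\beta$ draws from the density proportional to $f(X|\theta)^\beta\pi(\theta)$, where $\pi$ is the prior. It is defined arbitrarily when this density cannot be normalized. Thus $Q_1$ gives the sampled posterior p-value. Integer powers are familiar from data cloning [13].

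Fix $\theta_0\in\Theta$, and choose linear coordinates in which the Fisher information at $\theta_0$ is the identity $I$. Write $f_t$, $P_t$ and $E_t$ for the density, law and expectation at $\theta_0+t/\sqrt n$, and put $\Lambda_n(t)=\log(f_t/f_0)$. We call the model *regular* when the following assumptions hold.

**(A1)** There are statistics $\Delta_n$ such that, under $P_0$, $\Delta_n\Rightarrow N(0,I)$ and, for every $L$,
$$\sup_{|t|\le L}\big|\Lambda_n(t)-t\cdot\Delta_n+|t|^2/2\big|\to0\quad\text{in probability}.$$

**(A2)** For some $c>0$,
$$\lim_{L\to\infty}\liminf_n P_0\big[\Lambda_n(t)\le-c\min(|t|^2,n)\text{ for all }|t|\ge L\big]=1.$$

**(A3)** The prior is proper, and its density is continuous and positive at $\theta_0$.

These are the usual ingredients of posterior normality. Independent samples from a full-rank canonical exponential family satisfy (A1) and (A2), by Taylor expansion and concavity.

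We use the following consequences of Le Cam's first and third lemmas [14, Chapter 6]. For bounded $t_n$, the laws $P_{t_n}$ and $P_0$ are mutually contiguous, and $\Delta_n-t_n\Rightarrow N(0,I)$ under $P_{t_n}$. Hence (A2) and the expansion in (A1) also hold under each $P_h$.

### Criteria

For $0<\alpha<1$, define

$$W(Q,\alpha)=\sup_{h\in\mathbb R^k}\limsup_{n\to\infty}\sup_d P_h(p\le\alpha),$$

$$\kappa(Q)=\sup_\alpha\frac{W(Q,\alpha)}{\alpha},\qquad M(\alpha)=\inf_QW(Q,\alpha).$$

These are the *worst-case size*, the *inflation factor* and the *minimax size*. The supremum over $h$ prevents a rule from benefiting by guessing $\theta_0$.

A rule has *limit law* $\nu$ if $\sqrt n(\tilde\theta-\theta_0)-h\Rightarrow\nu$ under $P_h$ for every $h$. We do not assume that a limit law exists unless we say so.

## Results

### Reduction to a Gaussian problem

**Discrepancies and tests.** An *$\alpha$-test* is a measurable function $\psi(x,\theta)\in[0,1]$ with $\int\psi(x,\theta)f(x|\theta)\,dx\le\alpha$ for every $\theta$.

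**Lemma 1.** *For any rule, sample size and true parameter, $\sup_dP(p\le\alpha)$ equals the supremum of $E\psi(X,\tilde\theta)$ over $\alpha$-tests.*

*Proof.* A randomized p-value for a simple hypothesis is uniform. So $\psi_d(x,\theta)=P(p\le\alpha\mid X=x,\tilde\theta=\theta)$ is an $\alpha$-test, with integral exactly $\alpha$.

Conversely, let $J$ be the law of $(X,\tilde\theta)$ and $J'$ that of $(X',\tilde\theta)$. Take $d=dJ/d(J+J')$. Then $\psi_d$ equals 1 where $d>c(\theta)$ and 0 where $d<c(\theta)$, with $c(\theta)$ the upper $\alpha$-quantile of $d(\cdot,\theta)$ under $f(\cdot|\theta)$. Since $J'(d=1)=0$, we have $c(\tilde\theta)<1$ almost surely.

For any $\alpha$-test $\psi$, the function $(\psi_d-\psi)(d-c)/(1-c)$ is nonnegative. Integrating it against $J+J'$ gives

$$\int_{c\le1-\delta}(\psi_d-\psi)\,dJ\ \ge\ \int_{c\le1-\delta}\frac{c}{1-c}(\psi_d-\psi)\,dJ'\ \ge0 .$$

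Let $\delta\to0$. ∎

**The limit problem.** Let $\varphi$ and $\varphi_\sigma$ be the densities of $N(0,I)$ and $N(0,\sigma^2I)$. A *Gaussian $\alpha$-test* is a measurable function $\psi(u,v)\in[0,1]$ with $\int\psi(u,v)\varphi(u)\,du\le\alpha$ for every $v$. For a probability measure $\mu$ on $\mathbb R^k$, put

$$S(\mu,\alpha)=\sup_\psi E\,\psi(U,Z+U),$$

where $U\sim\mu$ and $Z\sim N(0,I)$ are independent, and the supremum is over Gaussian $\alpha$-tests. Here $Z$ represents the error of the ML estimator, $U$ the perturbation added by the rule, and $Z+U$ the error of the draw.

**Lemma 2.** *Assume (A1)–(A3).*

*(a) For every rule $Q$ there is a probability measure $\mu$ such that $W(Q,\alpha)\ge S(\mu,\alpha)$ for all $\alpha$. If $Q$ has limit law $\nu$, then $\mu$ can be chosen with $N(0,I)*\mu=\nu$.*

*(b) For every $\beta>0$, $W(Q_\beta,\alpha)=S(N(0,I/\beta),\alpha)$.*

The construction of $\mu$ follows the diffuse-prior proof of the convolution theorem [14, Chapter 8].

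*Proof of (a).* *Step 1: construction of $\mu$.* Regard $\tau_n=\sqrt n(\tilde\theta-\theta_0)$ as a point of the compact space $\mathbb R^k\cup\{\infty\}$. Along a subsequence, $(\Delta_n,\tau_n)$ converges in law under $P_0$ to $\varphi(y)\,dy\,K(dt|y)$, for some kernel $K$. By Le Cam's third lemma, it converges under each $P_h$, along the same subsequence, to a pair $(Y,T)$ with law $\varphi(y-h)\,dy\,K(dt|y)$.

In this limit, let $h\sim N(0,s^2I)$. Put $Z=Y-h$ and $U=T-Y$, and let $\mu_s$ be the law of $U$. Given $(Y,T)$,

$$Z\sim N\Big(\frac{Y}{1+s^2},\frac{s^2}{1+s^2}I\Big).$$

As $s\to\infty$, the law of $(Z,U)$ therefore differs from $N(0,I)\otimes\mu_s$ by $o(1)$ in total variation. Let $\bar\mu$ be a weak limit point of $\mu_s$, and obtain $\mu$ by moving its mass at $\infty$ to the origin.

If $Q$ has limit law $\nu$, then $Z+U\sim\nu$ for every $s$. In that case $(\mu_s)$ is tight and $N(0,I)*\mu=\nu$.

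*Step 2: continuous tests suffice.* Let $V=Z+U$, now with $U\sim\mu$ independent of $Z$. Approximate a Gaussian $\alpha$-test by continuous, compactly supported functions $\psi_j$ with values in $[0,1]$. Do this in $L^1$ of the sum of two measures: the law of $(U,V)$, and $N(0,I)\otimes\mathrm{law}(V)$.

Multiply $\psi_j$ by

$$(1-1/j)\,\alpha\Big/\max\Big\{\alpha,\int\psi_j(u,v)\varphi(u)\,du\Big\}.$$

This factor is continuous in $v$ and tends to 1 in probability at $v=V$. It is therefore enough to prove $W(Q,\alpha)\ge E\psi(U,V)$ for continuous, compactly supported Gaussian $\alpha'$-tests $\psi$ with $\alpha'<\alpha$.

*Step 3: transfer to the model.* Fix such a $\psi$. Take $R$ so large that $e^{-R^2/4}<\alpha$ and $\psi(u,v)=0$ for $|v|\ge R$. Let $\chi(v)\in[0,1]$ be continuous, equal to 0 for $|v|\le R$ and to 1 for $|v|\ge R+1$. For fixed $h$, define

$$\Omega_n=\{x: f_t(x)\le\alpha f_h(x)\text{ whenever }|t-h|\ge R\},$$

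$$\psi_n(x,t)=\psi(t-\Delta_n(x),\,t-h)+\chi(t-h)\,1_{\Omega_n}(x).$$

If $|t-h|\ge R$, then $E_t\psi_n(X,t)\le P_t(\Omega_n)\le\alpha$. On $|t-h|\le R$, the quantity $E_t\psi_n(X,t)$ converges uniformly to $\int\psi(u,t-h)\varphi(u)\,du\le\alpha'$. So $\psi_n$ is an $\alpha$-test for large $n$.

Uniformly for bounded $t$,

$$\Lambda_n(t)-\Lambda_n(h)=(t-h)\cdot(\Delta_n-h)-|t-h|^2/2+o_{P_h}(1).$$

The main term is at most $-R^2/4$ when $|\Delta_n-h|\le R/4$ and $|t-h|\ge R$. Large $t$ are handled by (A2) and the tightness of $\Lambda_n(h)$. Thus $\limsup_nP_h(\Omega_n^c)\le\delta_R:=P(|Z|>R/4)$.

The function $\Psi(z,v)=\psi(v-z,v)+\chi(v)$ extends continuously by $\Psi(z,\infty)=1$. Lemma 1 now gives, for each $h$,

$$W(Q,\alpha)\ge E_h\Psi(Y-h,T-h)-\delta_R .$$

Average over $h\sim N(0,s^2I)$ and pass to the limit of Step 1:

$$W(Q,\alpha)\ge\bar\mu(\{\infty\})+\int_{\mathbb R^k}E\psi(u,Z+u)\,\bar\mu(du)-\delta_R\ \ge\ E\psi(U,V)-\delta_R .$$

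Let $R\to\infty$.

*Proof of (b).* Under $Q_\beta$, the conditional density of $\tau_n$ is proportional to $e^{\beta\Lambda_n(t)}\pi(\theta_0+t/\sqrt n)$. Choose $\delta\le1$ such that $\pi\le C$ within distance $\delta$ of $\theta_0$. On the event in (A2), the integral of this function over $|t|>L$ is at most

$$C\int_{|t|>L}e^{-\beta c|t|^2}dt+n^{k/2}e^{-\beta c\delta^2n}.$$

Together with (A1) and (A3) on $|t|\le L$, this gives the usual Bernstein–von Mises conclusion: the total variation distance between the conditional law of $\tau_n$ and $N(\Delta_n,I/\beta)$ tends to 0 in $P_h$-probability.

Hence $Q_\beta$ has limit law $N(0,(1+1/\beta)I)$. Characteristic functions identify the measure in (a) as $N(0,I/\beta)$, which proves the lower bound.

For the upper bound, let $q$ be the density of $N(0,I/\beta)$. For any $\alpha$-tests $\psi_n$, extended by zero outside the parameter set,

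$$E_h\psi_n(X,\tau_n)=\int E_h[\psi_n(X,t)\,q(t-\Delta_n)]\,dt+o(1).$$

At $t=h+v$ and for any $\lambda\ge0$, the integrand is at most

$$\lambda\alpha+E_h\big[q(t-\Delta_n)-\lambda f_t/f_h\big]_+\ \longrightarrow\ \lambda\alpha+\int\big[q(u)\varphi(v-u)-\lambda\varphi(u)\big]_+du .$$

By the Neyman–Pearson lemma, the infimum of this limit over $\lambda$ is the maximum of $\int\psi(u,v)q(u)\varphi(v-u)\,du$ over Gaussian $\alpha$-tests. The integral of that maximum over $v$ is $S(N(0,I/\beta),\alpha)$.

The integrands are bounded by $\sup q$, and large $t$ contribute uniformly little because $\Delta_n$ is tight. The reverse Fatou lemma and Lemma 1 finish the proof. ∎

### Using the data twice minimizes the inflation factor

**Theorem 1.** *Assume (A1)–(A3).*

*(i) For $\beta>1$,*
$$\kappa(Q_\beta)=\Big(\frac{\beta^2}{\beta-1}\Big)^{k/2},$$
*and $\kappa(Q_\beta)=\infty$ for $\beta\le1$. In particular, $W(Q_2,\alpha)\le2^k\alpha$ for all $\alpha$.*

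*(ii) $M(\alpha)/\alpha\to2^k$ as $\alpha\to0$. In particular, every rule has $\kappa(Q)\ge2^k$.*

*(iii) If a rule has a limit law and $\kappa(Q)=2^k$, then this law is that of $Q_2$, namely $N(0,\tfrac32I)$.*

We first prove an upper and a lower bound in the Gaussian problem.

**Lemma 3.** *Let $0<\rho\le1$ and $\lambda=\beta-\rho>0$. Then $S(N(0,I/\beta),\alpha)\le B^k\alpha^\rho$, where, with $0^0=1$,*

$$B^2=\frac{\beta(1+\lambda)}{\lambda}\Big(\frac{1-\rho}{1+\lambda}\Big)^{1-\rho}.$$

*Proof.* Put $w(u,v)=\varphi(v-u)q(u)/\varphi(u)$, with $q$ as above. Hölder's inequality gives

$$E\psi(U,Z+U)=\iint\psi\,w\,\varphi(u)\,du\,dv\le\alpha^\rho\int\|w(\cdot,v)\|_{L^{1/(1-\rho)}(\varphi)}\,dv .$$

The last integral factorizes over coordinates. In one coordinate, completing the square shows that the norm equals

$$\sqrt\beta\,\Big(\frac{1-\rho}{1+\lambda}\Big)^{(1-\rho)/2}\varphi\Big(v\sqrt{\tfrac{\lambda}{1+\lambda}}\Big),$$

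whose integral is $B$. ∎

**Lemma 4.** *Suppose that $S(\mu,\alpha)\le C\alpha$ for all $\alpha$. Then every $C^1$ diffeomorphism $G$ of $\mathbb R^k$ satisfies*

$$\int\frac{\varphi(G(u)-u)}{\varphi(u)}\,|\det DG(u)|\,\mu(du)\le C. \tag{1}$$

*Proof.* Put $e_\sigma(u,v)=\varphi_\sigma(u-G^{-1}(v))/\varphi(u)$. Then $\min(1,\alpha e_\sigma)$ is a Gaussian $\alpha$-test. Dividing by $\alpha$ and letting $\alpha\downarrow0$ gives $Ee_\sigma(U,Z+U)\le C$, by monotone convergence. For fixed $u$,

$$Ee_\sigma(u,Z+u)=\frac1{\varphi(u)}\int\varphi_\sigma(u-y)\,\varphi(G(y)-u)\,|\det DG(y)|\,dy .$$

As $\sigma\to0$, the lower limit of this expression is at least the integrand in (1). Apply Fatou's lemma. ∎

For $G(u)=2u$, the integrand in (1) is identically $2^k$. This is why no choice of $\mu$ can avoid that factor.

*Proof of Theorem 1.* (i) Use Lemma 2(b). The upper bound is Lemma 3 with $\rho=1$. For $\mu=N(0,I/\beta)$ and $G(u)=\gamma u$, the left side of (1) is

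$$\gamma^k\Big(\frac{\beta}{(\gamma-1)^2+\beta-1}\Big)^{k/2},$$

or $\infty$ if the denominator is not positive. Take $\gamma=\beta$ when $\beta>1$, and $\gamma=1$ otherwise.

(ii) By (i), $M(\alpha)\le2^k\alpha$. For the converse, fix $\sigma>0$ and $\eta\in(0,1)$. Take $e_\sigma$ with $G(u)=2u$, and set

$$e(u,v)=(1-\eta)e_\sigma(u,v)+\eta\,\frac{\varphi(v-u)}{\varphi(u)},\qquad F_\alpha(u)=E\min\{1/\alpha,\ e(u,Z+u)\}.$$

Since $\min(1,\alpha e)$ is a Gaussian $\alpha$-test, Lemma 2(a) gives $M(\alpha)\ge\alpha\inf_uF_\alpha(u)$. A Gaussian convolution gives

$$Ee_\sigma(u,Z+u)=2^k\,\frac{\varphi_{\sqrt{1+4\sigma^2}}(u)}{\varphi(u)}\ge2^k(1+4\sigma^2)^{-k/2}.$$

Let $c_0=(1-\eta)2^k(1+4\sigma^2)^{-k/2}$. As $\alpha\downarrow0$, the open sets $\{F_\alpha>c_0\}$ increase and cover $\mathbb R^k$.

The set for $\alpha=2^{-k}$ already contains the complement of a ball, because $e(u,Z+u)\ge\eta\varphi(Z)/\varphi(u)\to\infty$ as $|u|\to\infty$. By compactness, $F_\alpha>c_0$ everywhere once $\alpha$ is small. Hence $\liminf_{\alpha\to0}M(\alpha)/\alpha\ge c_0$. Let $\sigma,\eta\to0$.

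(iii) The measure $\mu$ of Lemma 2(a) satisfies (1) with $C=2^k$. Let $\zeta$ be a smooth, compactly supported vector field. For small $|\eta|$, the map $G(u)=2u+\eta\zeta(u)$ is a diffeomorphism. The integrand in (1) is then, uniformly in $u$,

$$2^k\big[1+\eta\big(\tfrac12\operatorname{div}\zeta-u\cdot\zeta\big)+O(\eta^2)\big].$$

Both signs of $\eta$ are allowed, so $\int(\operatorname{div}\zeta-2u\cdot\zeta)\,d\mu=0$. This is Stein's identity for $N(0,I/2)$. Replacing $\zeta$ by $e^{|u|^2}\zeta$ shows that the measure $e^{|u|^2}\mu$ has zero distributional gradient. It is thus a multiple of Lebesgue measure, so $\mu=N(0,I/2)$ and $\nu=N(0,\frac32I)$. ∎

### A finite-sample bound in exponential families

Theorem 1 fixes the level before letting $n$ grow. In exponential families this restriction can be removed. Let

$$f(x|\theta)=f_*(x)\exp\{\theta\cdot s(x)-nA(\theta)\},$$

with $\Theta$ open and convex and $\nabla^2A$ positive definite. For $\theta,\theta'\in\Theta$ with midpoint $c$, define

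$$D_n(\theta,\theta')=\int e^{\,n[A(\theta)+A(\theta')-A(c+w)-A(c-w)]}\sqrt{\pi(c+w)\pi(c-w)}\;dw,$$

where the integral is over those $w$ with $c\pm w\in\Theta$. Put

$$C_n(\theta)=\int_\Theta\frac{\pi(\theta')}{D_n(\theta,\theta')}\,d\theta' .$$

**Theorem 2.** *In this family, let $\pi>0$ on $\Theta$, and suppose that the squared-likelihood posterior is almost surely proper. Under $Q_2$, for every true parameter $\theta$, discrepancy and level,*

$$P(p\le\alpha)\le C_n(\theta)\,\alpha .$$

*If $\pi$ is proper and log-concave, then $\limsup_nC_n(\theta)\le2^k$. For a normal mean with known covariance and a flat prior, $C_n(\theta)=2^k$ for every $n$.*

*Proof.* By the Cauchy–Schwarz inequality,

$$\int f(x|y)^2\pi(y)\,dy\ \ge\int f(x|c+w)f(x|c-w)\sqrt{\pi(c+w)\pi(c-w)}\,dw .$$

The right side equals $f(x|\theta)f(x|\theta')D_n(\theta,\theta')$. The joint density of $(X,\tilde\theta)$ at $(x,\theta')$ is therefore at most $f(x|\theta')\pi(\theta')/D_n(\theta,\theta')$. Integrating an $\alpha$-test proves the first claim.

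In the normal case, standardize the covariance. The bracket in $D_n$ is then $|\theta'-\theta|^2/4-|w|^2$, which gives $C_n=2^k$.

Now let $\pi$ be proper and log-concave. Choose linear coordinates with $\nabla^2A(\theta)=I$, and fix $0<\eta\le1/2$. Take $\delta$ so small that the ball of radius $2\delta$ about $\theta$ lies in $\Theta$, and that on this ball both $\pi/\pi(\theta)$ and the eigenvalues of $\nabla^2A$ lie in $[1-\eta,1+\eta]$.

For $|\theta'-\theta|\le\delta$, restrict the integral $D_n$ to $|w|\le\delta$. The contribution of these $\theta'$ to $C_n$ is at most

$$\frac{1+\eta}{1-\eta}\cdot\frac{\int e^{-n(1-\eta)|y|^2/4}\,dy}{\int_{|w|\le\delta}e^{-n(1+\eta)|w|^2}\,dw}\ \longrightarrow\ 2^k\Big(\frac{1+\eta}{1-\eta}\Big)^{1+k/2}.$$

For $|\theta'-\theta|>\delta$, restrict to $|w|\le\delta/20$ and put $\theta_\pm=\theta\pm2w$. Then $c\pm w$ is the midpoint of $\theta_\pm$ and $\theta'$. The convexity gap

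$$g(y,y')=A(y)+A(y')-2A\big((y+y')/2\big)$$

increases as $y'$ moves away from $y$ along a ray. Evaluating it at distance $\delta/2$ gives $g(\theta_\pm,\theta')\ge\delta^2/32$. The bracket in $D_n$ equals

$$\tfrac12\big[g(\theta_+,\theta')+g(\theta_-,\theta')-g(\theta_+,\theta_-)\big]\ \ge\ \delta^2/32-3|w|^2\ \ge\ \delta^2/50 .$$

Log-concavity gives $\pi(c\pm w)\ge\sqrt{\pi(\theta)\pi(\theta')/2}$. So these $\theta'$ contribute $O(e^{-n\delta^2/50})\int\sqrt\pi$. This integral is finite, because a proper log-concave density has exponential tails. Let $n\to\infty$ and then $\eta\to0$. ∎

### Many parameters: from the golden ratio to two

For each $k$, take any model satisfying (A1)–(A3), and write $W_k$ and $M_k$ for its criteria. The limit in $n$ is thus taken first. Let $\Phi$ be the standard normal distribution function, and put

$$\beta_*=\frac{1+\sqrt5}2,\qquad a_0(\beta)=\tfrac12\Big[\log(1+\beta)+\frac1\beta-1\Big].$$

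The function $a_0$ has its unique minimum at $\beta_*$, with value $a_*\approx0.290$. For $\beta_*\le\beta<2$, put

$$a(\beta)=\tfrac12\Big[\frac1\beta-1-\log(2-\beta)\Big],\qquad\Gamma(\beta)=\tfrac12\Big[1+\frac1\beta-\beta-\log\big(\beta^2(2-\beta)\big)\Big].$$

On this interval, $a(\beta)$ increases continuously from $a_*$ to $\infty$.

**Theorem 3.** *For these models, let $k\to\infty$.*

*(i) For fixed $\beta>0$ and $a>0$, $W_k(Q_\beta,e^{-ka})$ tends to 1 if $a<a_0(\beta)$, and to 0 if $a>a_0(\beta)$.*

*(ii) If $\log(1/\alpha_k)=ka_*+x\sqrt k$ with $x$ fixed, then $M_k(\alpha_k)$ and $W_k(Q_{\beta_*},\alpha_k)$ both tend to $\Phi(-x\sqrt{2\beta_*})$. Moreover,*

$$\sup_\alpha\big[W_k(Q_\beta,\alpha)-M_k(\alpha)\big]\longrightarrow\begin{cases}0,&\beta=\beta_*,\\1,&\beta\ne\beta_*.\end{cases}$$

*(iii) If $\beta_*<\beta<2$ and $\alpha_k=e^{-ka(\beta)}$, then $\Gamma(\beta)>0$ and*

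$$e^{-k\Gamma(\beta)-o(k)}\le M_k(\alpha_k)\le W_k(Q_\beta,\alpha_k)\le e^{-k\Gamma(\beta)}.$$

*Every other fixed power $\beta'$ has $\liminf k^{-1}\log W_k(Q_{\beta'},\alpha_k)>-\Gamma(\beta)$.*

*Proof.* By Lemma 2, we may work in the Gaussian problem.

*Step 1: one test against all rules.* For $z,y\in\mathbb R^k$ with $y\ne0$, define the coordinates of $z$ relative to $y$ by

$$m=\frac{z\cdot y}{\sqrt k\,|y|},\qquad b=\frac{|z|^2}k-m^2 .$$

Let $H(m,b)=\frac12(m^2+b-1-\log b)$, with $H=\infty$ if $b=0$. Write $H(z|y)$ for its value at these coordinates.

If $z\sim N(0,I)$, then $\sqrt k\,m\sim N(0,1)$ and $kb\sim\chi^2_{k-1}$ are independent. The density of $(m,b)$ is therefore

$$c_k\,b^{-3/2}e^{-kH(m,b)}, \tag{2}$$

where $c_k$ is of exact order $k$ by Stirling's formula. Since $b^{-3/2}e^{-2H}$ is integrable, there is a constant $C\ge1$ such that $P(H>a)\le Cke^{-(k-2)a}$ for all $a\ge0$ and $k\ge3$. Hence

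$$\psi(u,v)=1\{v\neq0,\ H(u|v)>a_k\},\qquad a_k=\frac{\log(Ck/\alpha_k)}{k-2},$$

is a Gaussian $\alpha_k$-test. For the sequences of levels used below, $a_k=k^{-1}\log(1/\alpha_k)+O(k^{-1}\log k)$.

Fix $u\neq0$, put $r=|u|/\sqrt k$, and let $(m,b)$ be the coordinates of $Z$ relative to $u$. The component of $u$ orthogonal to $Z+u$ has squared length $kr^2b/((m+r)^2+b)$. Thus

$$H(u|Z+u)=j(r;m,b):=\tfrac12\Big[r^2-1-\log b+\log\Big(1+\frac{2m}r+\frac{m^2+b}{r^2}\Big)\Big].$$

For $u=0$ the test rejects almost surely, and we set $j=\infty$. The law (2) does not depend on $u$. Writing $j_*=\inf_rj$, we obtain, for every $\mu$,

$$S(\mu,\alpha_k)\ \ge\ P\big[j(|U|/\sqrt k;m,b)>a_k\big]\ \ge\ P\big[j_*(m,b)>a_k\big], \tag{3}$$

where $(m,b)$ has density (2) and is independent of $U$.

*Step 2: the best radius.* We have $j\ge\frac12(r^2-1-\log r^2)$. Locally in $(m,b)$, the minimizing $r$ therefore stay in a compact subset of $(0,\infty)$, and $j_*$ is continuous for $b>0$.

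For $m\ge0$, the function $j$ is strictly convex in $\log r$, since the logarithm of a sum of exponentials is convex. For $\beta_*\le\beta<2$, consider

$$m_\beta=\frac{\beta^2-\beta-1}{\sqrt\beta}\ge0,\qquad b_\beta=\beta^2(2-\beta).$$

Then $y:=m_\beta^2+b_\beta=2-\beta+1/\beta$. At $r=\beta^{-1/2}$,

$$1+\frac{2m_\beta}r+\frac y{r^2}=\beta^2,\qquad r\,\partial_rj=r^2-\frac{m_\beta/r+y/r^2}{\beta^2}=0 .$$

So $\beta^{-1/2}$ is the unique minimizer, and substitution gives

$$j_*(m_\beta,b_\beta)=a(\beta),\qquad H(m_\beta,b_\beta)=\Gamma(\beta). \tag{4}$$

At $\beta=\beta_*$, this point is $(0,1)$, where the law (2) concentrates.

*Step 3: an upper bound.* Let $U\sim N(0,I/\beta)$ and $V=Z+U$. Given $V$, the law of $U$ is $N(V/(1+\beta),I/(1+\beta))$. Its log density ratio to $\varphi$, evaluated at $U$, is

$$\ell=\tfrac12\sum_{i=1}^k\big[\log(1+\beta)+U_i^2-\xi_i^2\big],\qquad\xi=\sqrt{1+\beta}\,\Big(U-\frac V{1+\beta}\Big).$$

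This is a sum of $k$ independent, identically distributed terms, with mean $a_0(\beta)$ and variance $\frac12[1+\beta^{-2}-2/(1+\beta)]$. At $\beta_*$ the variance equals $1/(2\beta_*)$.

Every Gaussian $\alpha_k$-test satisfies $E\psi(U,V)\le P(\ell>\ell_0)+e^{\ell_0}\alpha_k$, for any $\ell_0$. Hence

$$W_k(Q_\beta,\alpha_k)\le P\big[\ell>\log(1/\alpha_k)-k^{1/4}\big]+e^{-k^{1/4}}. \tag{5}$$

*Step 4: proof of (i).* The limit 0 follows from (5) and the law of large numbers. The limit 1 follows from the first inequality in (3), because $|U|/\sqrt k\to\beta^{-1/2}$ in probability and $j(\beta^{-1/2};0,1)=a_0(\beta)$.

*Step 5: proof of (ii).* The central limit theorem in (5) gives $\limsup W_k(Q_{\beta_*},\alpha_k)\le\Phi(-x\sqrt{2\beta_*})$.

At $(0,1)$ the minimizer of $j$ is unique, and nearby minimizers stay in a compact set. By the envelope theorem, $j_*$ is differentiable there, with gradient

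$$(\partial_mj,\ \partial_bj)\big|_{r=\beta_*^{-1/2}}=\big(\beta_*^{-3/2},\ -\tfrac12\beta_*^{-2}\big).$$

Also $\sqrt k\,(m,b-1)\Rightarrow N(0,\operatorname{diag}(1,2))$. So $\sqrt k\,(j_*-a_*)$ is asymptotically centered normal, with variance

$$\beta_*^{-3}+\tfrac12\beta_*^{-4}=\frac1{2\beta_*}.$$

By (3), $\liminf M_k(\alpha_k)\ge\Phi(-x\sqrt{2\beta_*})$, and both limits follow.

The two quantities are monotone in $x$, and their common limit is continuous and runs from 1 to 0. The convergence is therefore uniform, which settles the case $\beta=\beta_*$.

For $\beta\ne\beta_*$, take $\alpha=e^{-ka}$ with $a_*<a<a_0(\beta)$. By (i), $W_k(Q_\beta,\alpha)\to1$, while $M_k(\alpha)\le W_k(Q_{\beta_*},\alpha)\to0$.

*Step 6: proof of (iii).* Since $m_\beta>0$, (4) gives $\Gamma(\beta)>0$. Apply Lemma 3 with $\lambda=1/(\beta-1)$ and $\rho=\beta-\lambda\in(0,1)$. Then

$$B=\beta(2-\beta)^{(1-\rho)/2},\qquad\rho\,a(\beta)-\log B=\Gamma(\beta),$$

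which proves the upper bound.

For the lower bound, take $\gamma\in(\beta,2)$. By (4) and continuity, $j_*>a_k$ on a fixed neighborhood of $(m_\gamma,b_\gamma)$ for all large $k$. By (2) and (3), $\liminf k^{-1}\log M_k(\alpha_k)\ge-\Gamma(\gamma)$. Let $\gamma\downarrow\beta$.

Finally, if $\beta'\ne\beta$, uniqueness in Step 2 gives $j(\beta'^{-1/2};m_\beta,b_\beta)>a(\beta)$. This persists when $m_\beta$ is replaced by a slightly smaller $m'>0$. The first inequality in (3) then yields

$$\liminf k^{-1}\log W_k(Q_{\beta'},\alpha_k)\ge-H(m',b_\beta)>-\Gamma(\beta).\qquad∎$$

## Discussion

### Synthesis of results

Table 1 compares three powers with the best possible rule. The golden ratio and the power 2 are each optimal for one criterion and close to optimal, per parameter, for the other.

**Table 1.** Asymptotic worst-case behavior in regular models.

| Source of the draw | Inflation factor | Threshold $a$ for large $k$ |
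|---|---|---|
| Ordinary posterior | $\infty$ | $0.347$ |
| Power $\beta_*$ | $\beta_*^{3k/2}\approx2.058^k$ | $0.290$ |
| Power 2 | $2^k$ | $0.299$ |
| Best over all rules | $2^k$ | $0.290$ |

NOTE: The worst-case size at level $e^{-ka}$ tends to 1 when $a$ is below the threshold, and to 0 when $a$ is above it.

### Comparison with other p-values

Lemma 2(a) also covers the other plug-in p-values considered in [3]. The ML estimator has limit law $N(0,I)$, so $\mu$ is a point mass at 0. The test $1\{u=0\}$ shows that its worst-case size is 1 at every level. For independent, identically distributed data, the half-sample estimator has limit law $N(0,2I)$. Then $\mu=N(0,I)$, and its inflation factor is infinite.

For $\beta=1$, the ratio $w$ in Lemma 3 is $\varphi(v-u)$. The least favorable discrepancy in the Gaussian problem thus ranks datasets by how close the estimate is to the true parameter. The sample variance of Bernoulli data does exactly this at success probability $1/2$. The exception that Gosselin observed therefore has the least favorable form.

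### Notes on using the squared likelihood

To apply $Q_2$, fit the model with every observation entered twice. Draw one parameter value, simulate replicates of the original size, and report $\min(1,2^kp)$.

For Poisson data with a $\mathrm{Gamma}(a,b)$ prior, the draw is from $\mathrm{Gamma}(a+2\sum x_i,\ b+2n)$. For Bernoulli data with a $\mathrm{Beta}(a,b)$ prior, it is from $\mathrm{Beta}(a+2\sum x_i,\ b+2n-2\sum x_i)$. Both priors are log-concave in the canonical parameter, so Theorem 2 applies. Doubling the p-value then gives asymptotic validity for every discrepancy.

Our upper bounds hold for all $\alpha$-tests. They therefore also cover the usual rank-based Monte Carlo p-value, with any number of replicates.

### Final remarks

The criterion studied here is worst-case validity, and protecting it has a cost. In the Gaussian problem, a linear discrepancy gives a p-value distributed as $\Phi(\xi/\sqrt\beta)$, with $\xi$ standard normal. This is uniform for $\beta=1$, and conservative at the usual levels for $\beta=2$, even before multiplication by $2^k$.

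The factor $2^k$ is practical only for small $k$. Theorems 1 and 3 show that this limitation is shared by every rule that simulates from the likelihood at a single parameter value. With many parameters, a guarantee at conventional levels requires either a restriction on the discrepancy or another kind of simulation, such as those of [9–12].

We have not determined $M(\alpha)$ exactly at fixed $k$ and $\alpha$, and we have not treated models whose dimension grows with the sample size.
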